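# Testing distribution under an arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $X=Y+Z$ and test the distribution of $Y$. The noise $Z$ is independent of $Y$ and has a known law, on which we make no assumption. To each frequency we attach a cost: the least variance of a statistic whose regression on $Y$ is roughly a wave of that frequency. We prove that the minimax sample size for detecting a distance $\rho$ is $\rho^{-2}$ times the $L^2$ norm of this cost over the relevant frequencies. The result holds in every dimension, for continuous and for discrete variables. For bounded $Y$ it is exact up to constants independent of the noise and an arbitrarily small change of the support, and the $L^1$ norm of the same cost governs estimation. In the continuous bounded case we deduce that the noise-free rate survives if and only if the noise has an atom, and that a bounded noise allows a polynomial rate if and only if it satisfies Ehrenpreis' condition.

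## Contents

1. Introduction
2. Method
3. Some particular cases
4. Illustrations
5. Appendix: Bounds on the cost of a frequency

## 1. Introduction

Suppose that we observe $n$ independent copies of

$$X=Y+Z, \tag{1.1}$$

where $Y$ has an unknown density $f$, and $Z$ is independent of $Y$, with known law $G$ and characteristic function $\phi$. We ask for the number $N(\rho)$ of observations needed to test $f=f_0$ against alternatives of smoothness $s$ at distance $\rho$.

The answer is known when $\phi$ has no zero and decays regularly. For $|\phi(t)|\asymp|t|^{-\beta}$, Butucea [2] obtained the rate $n^{-2s/(4s+4\beta+1)}$, that is,

$$N(\rho)\asymp\rho^{-2}\Big(\int_{|t|\le\rho^{-1/s}}|\phi(t)|^{-4}\,dt\Big)^{1/2}. \tag{1.2}$$

Her lower bound also uses conditions on the derivatives of $\phi$ and a heavy-tailed null. Related tests are studied in [3] and [9], and Gaussian sequence versions in [11] and [13]. For a uniform noise the integral in (1.2) is already infinite.

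Zeros of $\phi$ have been studied mostly for estimation. Meister [15] obtained logarithmic rates for compactly supported $f$, using $\phi$ only on a bounded interval. Polynomial rates with periodic zeros are given in [4]. Belomestny and Goldenshluger [1] allow finitely many arithmetic progressions of zeros, for a noise with an exponential moment and polynomial Fourier decay.

Pommeret [17] proposed a data driven test which compares empirical and theoretical coefficients in an orthogonal basis. It needs no Fourier condition and covers discrete as well as continuous variables. Its power is studied by simulation. This leaves open what can be detected without Fourier conditions, and which coefficients should be compared.

We answer both questions. For **every** noise law, (1.2) holds once $|\phi(t)|^{-2}$ is replaced by

$$v(t)=\text{the least variance of }\psi(X)\text{ such that }\mathbb E(\psi(X)\mid Y=y)\approx e^{2\pi i t\cdot y}.$$

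The approximation is only required to a fixed accuracy. For bounded $Y$, the function $v$ does not depend on $n$, $s$ or $\rho$, and we obtain the following consequences in dimension $d$.

- The noise-free rate $n^{-2s/(4s+d)}$ is attainable if and only if $G$ has an atom.
- The rate $n^{-2s/(4s+4\beta+d)}$ is attainable as soon as $|\phi(t)|\ge c(1+|t|)^{-\beta}$ on a fixed fraction of every ball of some radius. Elsewhere $\phi$ may vanish.
- A bounded noise allows a polynomial rate if and only if $\phi$ is slowly decreasing in the sense of Ehrenpreis [7].
- The Cantor noise allows no polynomial rate, although $\phi$ does not tend to zero.

The proof rests on one observation. Convolution with a short modulated window commutes with the noise, and it makes the solutions found for different frequencies almost orthogonal, however irregular they are. Several ingredients are classical: approximate inversion of one functional at a time [14], duality with a hardest perturbation [6], and Ingster's mixture method [10]. Our components play the role of Donoho's vaguelettes [5], without any regularity of the operator.

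The result has limits. The two bounds use slightly different supports or tails; Section 4 shows that the rate can jump when the support changes. The null must have rapidly decreasing tails, and in general the alternatives must be dominated by it. For a null with exponential tails a logarithmic factor may be lost. Dependent noise is not treated.

Section 2 contains the main theorem and a data driven version of the test. Section 3 treats the bounded, positive and discrete cases. Two examples are worked out in Section 4.

## 2. Method

### 2.1. The cost of a frequency

The variables take values in $\mathbb R^d$ (continuous case) or in $K^{-1}\mathbb Z^d$ for an integer $K\ge1$ (discrete case). Accordingly, $dy$ is Lebesgue measure or $K^{-d}$ times counting measure, and frequencies range over $\mathcal T=\mathbb R^d$ or $\mathcal T=[-K/2,K/2)^d$. Write

$$e_t(y)=e^{2\pi i t\cdot y},\qquad \hat u(t)=\int ue_t\,dy,\qquad \phi(t)=\mathbb Ee_t(Z),\qquad \|u\|_{H^s}^2=\int(1+|t|^2)^s|\hat u(t)|^2dt .$$

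Put $J_\ell=[-\ell,\ell]^d$. For $T\ge1$, let $\Lambda(T)=[-T,T]^d$ in the continuous case and $\Lambda(T)=\mathcal T$ in the discrete case.

An *envelope* is a measurable function $w\ge0$ such that $(1+|y|)^mw(y)$ is bounded for every $m$. We write $w\prec w'$ if, for some $\varepsilon\in(0,1/2)$ and some $C$,

$$w(y)^{1-\varepsilon}\le Cw'(x)\quad\text{whenever }|x-y|\le\varepsilon. \tag{2.1}$$

For instance, $1_{J_{\ell'}}\prec1_{J_\ell}$ if $\ell'<\ell$, and $e^{-a'|y|^2}\prec e^{-a|y|^2}$ if $a'>a$. Define

$$R\psi(y)=\mathbb E\psi(y+Z),\qquad \|\psi\|_w^2=\int w(y)\,\mathbb E|\psi(y+Z)|^2dy,$$

$$I_w(u)=\sup_{\|\psi\|_w\le1}\Big|\int u\,R\psi\Big|^2=\int\frac{|u*G|^2}{w*G}.$$

Fix a tolerance $\delta\in(0,1)$. For $0<\rho\le1$, put $\omega=\min(1,w/\rho)$. The *cost* of the frequency $t$ is

$$v_w(t)=\inf\big\{\|\psi\|_w^2:\ \|(R\psi+\gamma-e_t)\,\omega\|_2<\delta\ \text{ for some constant }\gamma\big\}, \tag{2.2}$$

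with $\inf\emptyset=\infty$. This is a ridge regression problem. If $w$ is an indicator, then $\omega=w$ and $v_w$ does not depend on $\rho$. The function $v_w$ is upper semicontinuous. The choice $\psi=e_t/\phi(t)$ gives

$$v_w(t)\le|\phi(t)|^{-2}\textstyle\int w. \tag{2.3}$$

Finally, set

$$S_w(T)=\Big(\int_{\Lambda(T)}v_w(t)^2\,dt\Big)^{1/2}.$$

Let the null density $f_0$ be an envelope, and fix $M\ge2$ and $s,L>0$. Let $\mathcal F$ be the class of densities $f\le Mf_0$ which, in the continuous case, also satisfy $\|f-f_0\|_{H^s}\le L$. A test *separates* $f_0$ from a set of alternatives if its level and its largest error of the second kind are at most $1/4$.

**Theorem 2.1.** *Let $w_-\prec f_0\prec w_+$ be envelopes. For every small enough $\delta$ there are $c,C>0$ such that the following holds for every noise law $G$ and every $0<\rho\le c$.*

*(i) If $n\ge C\{1+\rho^{-2}S_{w_+}(C\rho^{-1/s})\}$, some test separates $f_0$ from $\{f\in\mathcal F:\|f-f_0\|_2\ge\rho\}$.*

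*(ii) In the discrete case, assume also $\rho\le c(\log 3K)^{-C}$. If $n\le c\rho^{-2}S_{w_-}(c\rho^{-1/s})$, no test separates $f_0$ from $\{f\in\mathcal F:\|f-f_0\|_1\ge\rho\}$.*

*In (ii), the separation may be replaced by $\|f-f_0\|_2\ge c\rho$ if $w_-$ has bounded support, and by $\|f-f_0\|_2\ge c\rho\log^{-d/2}(1/\rho)$ if $f_0$ decays exponentially.*

The constants depend on $d,s,L,M,\delta$ and on the constants in the envelope conditions. They depend neither on $G$ nor on $K$. Below, $c$ and $C$ may change from line to line.

### 2.2. Localisation in frequency

Take one $\varepsilon$ for both relations $\prec$. Let $\kappa\ge0$ be a smooth even bump, positive at $0$ and supported in $\{|y|\le\varepsilon/2\}$, normalised so that $\int\kappa\,dy=1$. Its $L^2$ norm is bounded uniformly in $K$. Put $\kappa_t=\kappa e_t$. Then

$$\kappa_t*e_t=e_t,\qquad R(\kappa_t*\psi)=\kappa_t*R\psi .$$

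The second identity is where independence is used.

**Lemma 2.1.** *Let $p,q$ take values in $[0,\infty]$, with $p(y)\le q(x)$ whenever $|x-y|\le\varepsilon$, and use the convention $0\cdot\infty=0$.*

*(a) We have*

$$\int_{\mathcal T}\int|\kappa_{\pm t}*F|^2p\,dy\,dt\le\|\kappa\|_2^2\int|F|^2q .$$

*The same holds if the integral over $t$ is replaced by a sum over $(t_0+\mathbb Z^d)\cap\mathcal T$.*

*(b) For a bounded set $\Lambda\subset\mathcal T$ and any measurable family $(F_t)$,*

$$\int\Big|\int_\Lambda\kappa_t*F_t\,dt\Big|^2p\,dy\le\|\kappa\|_2^2\int_\Lambda\int|F_t|^2q\,dy\,dt .$$

*Proof.* (a) As a function of $t$, $\kappa_t*F(y)$ is the Fourier transform of $a\mapsto\kappa(a)F(y-a)$, which is supported in a unit cube. Its squared integral, or its squared sum, equals $\int\kappa(a)^2|F(y-a)|^2da$. Multiply by $p(y)\le q(y-a)$ and integrate in $y$.

(b) Put $\Psi(a,x)=\int_\Lambda e_t(a)F_t(x)\,dt$, so that $\int|\Psi(a,x)|^2da=\int_\Lambda|F_t(x)|^2dt$. The inner integral in (b) equals $\int\kappa(a)\Psi(a,y-a)\,da$. Its squared modulus is at most $\|\kappa\|_2^2\int_{|a|\le\varepsilon}|\Psi(a,y-a)|^2da$. Conclude as in (a). □

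### 2.3. The statistic

Take $w=w_+$ and $\Lambda=\Lambda(T)$ with $T\ge(2L/\rho)^{1/s}$. Assume $S_w(T)<\infty$, and put $\bar v=v_w+\rho^2/|\Lambda|$. For almost every $t\in\Lambda$ choose $\psi_t,\gamma_t$ such that

$$\|\psi_t\|_w^2<\bar v(t),\qquad \|r_t\omega\|_2<\delta,\qquad\text{where } r_t=R\psi_t+\gamma_t-e_t .$$

Both conditions are open. Taking the first suitable pair in a fixed dense sequence therefore makes the choice measurable. The components and their coefficients are

$$Q_t=\kappa_t*\psi_t,\qquad a_f(t)=\mathbb E_fQ_t(X),\qquad \alpha=a_{f_0}.$$

The statistic is

$$U_n=\frac1{n(n-1)}\sum_{i\ne j}\int_\Lambda\big(Q_t(X_i)-\alpha(t)\big)\overline{\big(Q_t(X_j)-\alpha(t)\big)}\,dt .$$

*Proof of Theorem 2.1 (i).* By (2.1), the function $p=cf_0^{1-\varepsilon}$ satisfies $p(y)\le w(x)$ for $|x-y|\le\varepsilon$. For $f\in\mathcal F$ and $u=f-f_0$, the norms $\|u/p\|_2$, $\|f/p\|_2$ and $\|f/p\|_1$ are bounded by a constant $B$. The Cauchy–Schwarz inequality gives

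$$\mathbb E|Q_t(y+Z)|^2\le\|\kappa\|_2^2\int_{|a|\le\varepsilon}\mathbb E|\psi_t(y-a+Z)|^2da\le\frac{\|\kappa\|_2^2\,\bar v(t)}{p(y)}. \tag{2.4}$$

*The mean.* Let $b=a_f-\alpha$. Since $\int u=0$ and $RQ_t=e_t+\kappa_t*r_t+\text{constant}$,

$$b(t)=\hat u(t)+\int r_t\,(\kappa_{-t}*u).$$

For $|x-y|\le\varepsilon$ we have $\omega(x)^{-2}\le1+\rho^2p(y)^{-2}$. The Cauchy–Schwarz inequality and Lemma 2.1 (a) yield

$$\int_\Lambda|b-\hat u|^2\le\delta^2\int_\Lambda\int\frac{|\kappa_{-t}*u|^2}{\omega^2}\,dy\,dt\le\delta^2\|\kappa\|_2^2\big(\|u\|_2^2+\rho^2\|u/p\|_2^2\big). \tag{2.5}$$

Take $\delta$ so small that $\delta^2\|\kappa\|_2^2(1+B^2)\le1/16$. This condition does not involve $s$ or $L$. If $\|u\|_2\ge\rho$, then (2.5) is at most $\|u\|_2^2/16$, while $\int_\Lambda|\hat u|^2\ge\frac34\|u\|_2^2$ by the choice of $T$. Hence, with the norm of $L^2(\Lambda)$,

$$\|b\|\ge\tfrac12\|u\|_2\qquad\text{whenever }\|u\|_2\ge\rho. \tag{2.6}$$

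*The variance.* Regard $(Q_t(X))_t$ as a random element of the real Hilbert space underlying $L^2(\Lambda)$, with covariance operator $\Sigma$. Hoeffding's decomposition gives

$$\mathbb E_fU_n=\|b\|^2,\qquad \operatorname{Var}_fU_n=\frac4n\langle\Sigma b,b\rangle+\frac{2\|\Sigma\|_{HS}^2}{n(n-1)}. \tag{2.7}$$

Let $A(x,x')=\int_\Lambda\overline{Q_t(x)}Q_t(x')\,dt$. The operator $\Sigma$ is dominated by the uncentred second moment operator, so $\|\Sigma\|_{HS}^2\le\mathbb E_f|A(X_1,X_2)|^2$. By symmetry and the inequality

$$2f(y)f(y')\le\frac{f(y)^2p(y')}{p(y)}+\frac{f(y')^2p(y)}{p(y')},$$

we get, with $Z'$ an independent copy of $Z$,

$$\|\Sigma\|_{HS}^2\le\iint\frac{f(y)^2}{p(y)}\,p(y')\,\mathbb E|A(y+Z,y'+Z')|^2\,dy'\,dy .$$

Apply Lemma 2.1 (b) to $F_t=\overline{Q_t(x)}\,\psi_t(\cdot+Z')$ and average over $Z'$. This gives

$$\int p(y')\,\mathbb E|A(x,y'+Z')|^2dy'\le\|\kappa\|_2^2\int_\Lambda|Q_t(x)|^2\,\bar v(t)\,dt .$$

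Together with (2.4),

$$\|\Sigma\|_{HS}\le\|\kappa\|_2^2\,\|f/p\|_2\,\|\bar v\|\le\sigma,\qquad\text{where }\sigma=\|\kappa\|_2^2B\{S_w(T)+\rho^2\}. \tag{2.8}$$

*The test.* Reject when $U_n>4\sigma/n$. By (2.7) and Chebyshev's inequality, the level is at most $1/4$ for every $n\ge2$. Suppose that $\|u\|_2\ge\rho$ and $n\ge400\sigma/\rho^2$. By (2.6), $x=\sigma/(n\|b\|^2)\le1/100$. The threshold is then below $\|b\|^2/2$, and the probability of acceptance is at most $16(x+x^2)<1/4$. □

### 2.4. The lower bound

Now take $w=w_-$. A large cost produces a perturbation which is hard to see, and the window makes these perturbations almost orthogonal.

**Lemma 2.2.** *Let $t_j$ be distinct points of $(t_0+\mathbb Z^d)\cap\Lambda(T)$, and let $0<V_j<v_w(t_j)$. There are real functions $g_j$ with $\int g_j=0$ and $\|g_j\|_1\ge1/2$ such that, for all real $\theta_j$:*

*(a) $I_{f_0}(\sum\theta_jg_j)\le C\sum\theta_j^2/V_j$;*

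*(b) $|g_j(x)|\le C\sup_{|y-x|\le\varepsilon/2}\omega(y)$;*

*(c) in the continuous case, $T^{-1}|\nabla g_j|$ obeys the bound in (b), and $\|\sum\theta_jg_j\|_{H^s}^2\le CT^{2s}\sum\theta_j^2$.*

*Proof.* In $L^2(\omega^2dy)$, the convex set $\{R\psi+\gamma:\|\psi\|_w^2\le V_j,\ \gamma\in\mathbb C\}$ misses the open ball with centre $e_{t_j}$ and radius $\delta$. The Hahn–Banach theorem gives a nonzero separating functional $F\mapsto\int u_jF$. It vanishes on constants and satisfies

$$\sqrt{V_jI_w(u_j)}+\delta\|u_j/\omega\|_2\le|\hat u_j(t_j)| .$$

After normalisation,

$$|\hat u_j(t_j)|=1,\qquad \textstyle\int u_j=0,\qquad \|u_j/\omega\|_2\le1/\delta,\qquad I_w(u_j)\le1/V_j. \tag{2.9}$$

The function $\kappa_{-t_j}*u_j$ has Fourier transform $\hat\kappa(\tau-t_j)\hat u_j(\tau)$. This vanishes at $0$ and has modulus one at $t_j$, so the function has integral zero and $L^1$ norm at least one. Multiplying $u_j$ by $i$ if necessary, its real part $g_j$ has $\|g_j\|_1\ge1/2$.

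For bounded real $\psi$ we have $\int g_jR\psi=\operatorname{Re}\int u_jR(\kappa_{t_j}*\psi)$. Therefore

$$\Big(\int\sum_j\theta_jg_j\,R\psi\Big)^2\le\Big(\sum_j\frac{\theta_j^2}{V_j}\Big)\sum_j\|\kappa_{t_j}*\psi\|_w^2\le C\Big(\sum_j\frac{\theta_j^2}{V_j}\Big)\|\psi\|_{f_0}^2 .$$

The last step is Lemma 2.1 (a) for $F=\psi(\cdot+Z)$, $p=w$ and $q=Cf_0$, averaged over $Z$. This proves (a).

The pointwise bounds follow from (2.9) and the Cauchy–Schwarz inequality, since $\|\nabla\kappa_{-t_j}\|_2\le CT$. Finally, rapid decay of $\hat\kappa$ gives $(1+|\tau|^2)^s\sum_j|\hat\kappa(\tau-t_j)|^2\le CT^{2s}$. The Cauchy–Schwarz inequality in $j$ then bounds the squared Sobolev norm by $CT^{2s}\sum\theta_j^2\|u_j\|_2^2$, and $\|u_j\|_2\le1/\delta$. □

*Proof of Theorem 2.1 (ii).* Let $T=c\rho^{-1/s}$, and take any finite $S$ with $0<S<S_w(T)$. Averaging over $t_0\in[0,1)^d$, we find $t_j$ and $V_j$ as in Lemma 2.2 with $\sum V_j^2=S^2$. With independent random signs $\xi_j$, put

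$$u=\sum_j\xi_j\theta_jg_j,\qquad \theta_j=8\rho V_j/S .$$

Then $\int u=0$ and $\sum\theta_j^2=64\rho^2$. In the continuous case, $\|u\|_{H^s}\le L$ if the constant in $T$ is small.

*Separation.* Let $D=\int(\sum\theta_j^2g_j^2)^{1/2}$. Minkowski's inequality gives $D\ge(\sum\theta_j^2\|g_j\|_1^2)^{1/2}\ge4\rho$ and $\mathbb E\|u\|_1^2\le D^2$. Khintchine's inequality gives $\mathbb E\|u\|_1\ge D/\sqrt2$. By the Paley–Zygmund inequality, $\mathbb P(\|u\|_1\ge\rho)\ge1/8$.

*Positivity.* Partition space into cubes $\Delta$ of diameter $\varepsilon/2$. Let $W_\Delta$ be the supremum of $w$ within distance $\varepsilon/2$ of $\Delta$. By (2.1), $f_0\ge cW_\Delta^{1-\varepsilon}$ on $\Delta$. By Lemma 2.2 (b), for $x\in\Delta$ the variable $u(x)$ is sub-Gaussian with parameter $C\min(\rho,W_\Delta)$.

In the continuous case there are $O(T^d)$ terms, so $|\nabla u|\le CT^{1+d/2}\min(\rho,W_\Delta)$ on $\Delta$. Taking the maximum over a net of mesh $T^{-1-d/2}$, we obtain

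$$\mathbb E\sup_\Delta|u|\le C\sqrt{\log3T}\,\min(\rho,W_\Delta).$$

In the discrete case $\Delta$ has $O(K^d)$ points, and the same bound holds with $K$ in place of $T$. Since $\min(\rho,W)\le\rho^{\varepsilon/2}W^{1-\varepsilon/2}$, Markov's inequality yields

$$\mathbb P(|u|>f_0\text{ somewhere})\le C\rho^{\varepsilon/2}\sqrt{\log3T}\sum_\Delta W_\Delta^{\varepsilon/2}.$$

The sum is finite because $w$ is an envelope, so the bound is below $1/40$ in the stated range of $\rho$. Thus $\mathcal E=\{\|u\|_1\ge\rho,\ |u|\le f_0\}$ has probability at least $1/10$. On $\mathcal E$, $f_0+u$ belongs to $\mathcal F$.

*Indistinguishability.* Define

$$H_{jk}=\theta_j\theta_k\int\frac{(g_j*G)(g_k*G)}{f_0*G}.$$

Lemma 2.2 (a) says that $0\preceq H\preceq C\operatorname{diag}(\theta_j^2/V_j)$. Hence $\|H\|_{HS}\le C\rho^2/S$.

Draw $\xi$ conditionally on $\mathcal E$, and then draw the sample under $f_0+u$. Let $\chi^2$ be the divergence of this mixture from the null law. With an independent copy $\xi'$ and $W=n\,\xi^TH\xi'$,

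$$\chi^2=\mathbb E\big[(1+\xi^TH\xi')^n-1\mid\mathcal E\times\mathcal E\big]\le100\,\mathbb E|e^W-1|\le100\,(\mathbb Ee^{2W}-1)^{1/2}.$$

We used $1+\xi^TH\xi'\ge0$ on $\mathcal E\times\mathcal E$, and $\mathbb Ee^W\ge1$. Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard normal variables increases $\mathbb Ee^{2W}$. So, when $2n\|H\|_{HS}<1$,

$$\mathbb Ee^{2W}\le\det(I-4n^2H^2)^{-1/2}\le(1-4n^2\|H\|_{HS}^2)^{-1/2}.$$

For $n\le cS/\rho^2$ this gives $\chi^2<1$. The two errors of any test then sum to more than $1/2$.

If $w_-$ has bounded support, so has $u$, and $\|u\|_2\ge c\|u\|_1$. If $f_0$ decays exponentially, then $|u|\le f_0$ has mass at most $\rho/2$ outside a ball of radius $C\log(1/\rho)$. The Cauchy–Schwarz inequality on this ball gives the last assertion. □

### 2.5. A data driven test

**Proposition 2.1.** *There is a test of level at most $1/4$ which does not depend on $s$, $L$ or $\rho$, and which satisfies Theorem 2.1 (i) for all small $\rho=2^{-l}$ once the bound on $n$ is multiplied by $\log\log(1/\rho)$.*

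*Proof.* For $j,l\ge1$, consider the test of Section 2.3 with $T=2^j$ and $\rho=2^{-l}$. Run it on $m=\lceil24\log(2jl)\rceil$ disjoint blocks of size $\lfloor n/m\rfloor$ and take a majority vote. Omit the pairs for which $\sigma=\infty$ or $m>n/2$. Reject if any vote rejects.

By Hoeffding's inequality a vote errs with probability at most $e^{-m/8}\le(2jl)^{-3}$, and these bounds sum to less than $1/4$. For the power, use the least $j$ with $2^j\ge(2L/\rho)^{1/s}$. □

## 3. Some particular cases

Let $N(\rho)$ be the least $n$ for which some test separates $f_0$ from $\{f\in\mathcal F:\|f-f_0\|_2\ge\rho\}$. The minimax rate is $\rho_n=\inf\{\rho:N(\rho)\le n\}$. Write $v_\ell$ and $S_\ell$ when $w=1_{J_\ell}$. The following bounds are proved in the Appendix.

**Lemma 3.1.** *Let $w=1_{J_\ell}$ and $r\ge1$.*

*(a) If $|\phi|\ge\eta$ on a fraction $\lambda$ of the ball $B(t,r)$, then $v_\ell(t)\le(C/\lambda)^{Cr}\eta^{-2}$. In the discrete case we require $r\le K/2$.*

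*(b) If $u$ is supported in $J_\ell$, $|\hat u(t)|\ge1$ and $\|u\|_2\le1/(2\delta)$, then $1+v_\ell(t)\ge c/I_w(u)$.*

*(c) In the continuous case, let $Z$ be bounded and $\delta$ small. Then $I_w(u)\le C\int|\hat u\phi|^2$ for $u$ supported in $J_{\ell/2}$. Moreover, with $\Phi=\max_{B(t,r)}|\phi|$,*

$$1+v_\ell(t)\ge\frac{c}{\Phi^2+e^{-cr}},\qquad\text{and}\qquad v_\ell(t)\le e^{Cr}\ \text{ if }\Phi\ge e^{-r}.$$

*Only the constants in (c) depend on $G$.*

In applications of (b), $\chi$ denotes a fixed smooth density with small support, and $\delta$ is taken small accordingly.

### 3.1. Continuous bounded case

Let $f_0$ vanish outside $J_\ell$ and lie between two positive constants on $J_\ell$.

**Corollary 3.1.** *Let $\ell'<\ell<\ell''$. For small $\delta$ and $\rho$, and uniformly over all noise laws,*

$$c\rho^{-2}S_{\ell'}(c\rho^{-1/s})\le N(\rho)\le C\{1+\rho^{-2}S_{\ell''}(C\rho^{-1/s})\}. \tag{3.1}$$

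*The same bounds hold for separation in total variation, in Hellinger distance, or in the square root of the Kullback or $\chi^2$ divergence.*

*Proof.* Apply Theorem 2.1. All these distances lie between $c\|f-f_0\|_1$ and $C\|f-f_0\|_2$. □

The gap between $\ell'$ and $\ell''$ rarely affects the exponent. Put

$$\Gamma(\ell)=\sup_{\delta>0}\limsup_{T\to\infty}\frac{\log S_\ell(T)}{\log T}.$$

This function is nondecreasing by (2.2). It is at least $d/2$ by (3.1) and the noise-free lower bound [10]. At its continuity points, hence for all but countably many $\ell$,

$$\limsup_{\rho\to0}\frac{\log N(\rho)}{\log(1/\rho)}=2+\frac{\Gamma(\ell)}s\qquad\text{for every }s>0 .$$

**Remark 3.1.** The upper bound in (3.1) only needs $f$ to be supported in $J_\ell$, instead of $f\le Mf_0$. Take $p=1_{J_\ell}$ in Section 2.3. Then (2.5) still gives (2.6). Since $\|f\|_2\le C+\|u\|_2$, the first inequality in (2.8) still gives $\|\Sigma\|_{HS}/\|b\|^2\le C\|\bar v\|/\rho^2$. This also applies to the discrete case.

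**Theorem 3.1.** *The following hold, with constants depending on $G$.*

*(a) If $G$ has an atom, then $N(\rho)=O(\rho^{-2-d/(2s)})$. Otherwise $\rho^{2+d/(2s)}N(\rho)\to\infty$.*

*(b) Let $\beta>0$. Suppose that $|\phi(t)|\ge c(1+|t|)^{-\beta}$ on a fixed positive fraction of every ball of some fixed radius. Then $\rho_n=O(n^{-2s/(4s+4\beta+d)})$. This rate is optimal if, in addition, $Z$ is bounded and $|\phi(t)|\le C(1+|t|)^{-\beta}$.*

*(c) Let $Z$ be bounded. Then $N(\rho)$ is bounded by a power of $1/\rho$ if and only if, for some $A$,*

$$\max_{|\tau-t|\le A\log(2+|t|)}|\phi(\tau)|\ge(2+|t|)^{-A}\qquad\text{for all }t. \tag{3.2}$$

*(d) For every noise, $\rho_n=O\{(\log\log n/\log n)^s\}$.*

Condition (3.2) is Ehrenpreis' criterion for convolution by $G$ to be surjective on distributions [7]. Part (d) is the testing counterpart of [15]. Part (b) covers, for example, the uniform law on a ball, with $\beta=(d+1)/2$.

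*Proof.* (a) Let $Z'$ be an independent copy of $Z$. The mean of $|\phi|^2$ over $t+[-r,r]^d$ is

$$\mathbb E\Big[e_t(Z-Z')\prod_{i}\frac{\sin2\pi r(Z_i-Z_i')}{2\pi r(Z_i-Z_i')}\Big].$$

As $r\to\infty$ it tends to $a=\mathbb P(Z=Z')$, uniformly in $t$ (Wiener's lemma). If $a>0$, then for some $r$ we have $|\phi|^2\ge a/4$ on a fraction $a/4$ of every such cube. By Lemma 3.1 (a), $v_{\ell''}$ is bounded, and (3.1) applies.

Suppose that $G$ has no atom, and take $w=1_{J_{\ell'}}$ and $u_t=\chi e_{-t}$. For fixed $x$, $|u_t*G(x)|$ is the modulus of the Fourier transform of the atomless measure $\chi(x-z)G(dz)$. Its mean square over $\Lambda(T)$ tends to zero by Wiener's lemma. It is also at most $\|\chi\|_\infty\,w*G(x)$. By dominated convergence, the mean of $I_w(u_t)$ over $\Lambda(T)$ tends to zero. Lemma 3.1 (b) and Jensen's inequality give $T^{-d}S_{\ell'}(T)^2\to\infty$.

(b) Lemma 3.1 (a) gives $v_{\ell''}(t)\le C(1+|t|)^{2\beta}$. Under the additional assumptions, Lemma 3.1 (c) gives

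$$I_w(u_t)\le C\int|\hat\chi(\tau-t)\phi(\tau)|^2d\tau\le C(1+|t|)^{-2\beta}.$$

Both sides of (3.1) therefore have order $\rho^{-2-(4\beta+d)/(2s)}$.

(c) Under (3.2), Lemma 3.1 (c) with $r=A\log(2+|t|)$ shows that $v_{\ell''}$ has polynomial growth. Conversely, if $N$ has polynomial growth, so has $S_{\ell'}$. Every ball $B(t,1)$ then contains a point where $1+v_{\ell'}\le C(2+|t|)^C$. The lower bound of Lemma 3.1 (c) at that point, with $r$ a large multiple of $\log(2+|t|)$, gives (3.2).

(d) We have $|\phi|\ge1/2$ near the origin. Lemma 3.1 (a), with $r=|t|+2$ and $\lambda=cr^{-d}$, gives $v_{\ell''}(t)\le e^{Cr\log r}$. □

The same cost governs estimation. Let $N_{\rm est}(\rho)$ be the least $n$ for which some estimator has $\mathbb E\|\tilde f-f\|_2^2\le\rho^2$ for all $f\in\mathcal F$.

**Proposition 3.1.** *Let $s>d/2$. Under the conditions of Corollary 3.1, and uniformly over all noise laws,*

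$$c\rho^{-2}\int_{\Lambda(c\rho^{-1/s})}v_{\ell'}\ \le\ N_{\rm est}(\rho)\ \le\ C\Big\{1+\rho^{-2}\int_{\Lambda(C\rho^{-1/s})}v_{\ell''}\Big\}.$$

*Proof.* With $2L$ in place of $L$, (2.6) gives $\|f-f'\|_2\le\max(\rho,2\|a_f-a_{f'}\|)$ for $f,f'\in\mathcal F$. Let $\tilde a(t)=n^{-1}\sum_iQ_t(X_i)$, and choose $\tilde f\in\mathcal F$ minimising $\|\tilde a-a_{\tilde f}\|$ to within $\rho$. By (2.4), its risk is at most $C(\rho^2+n^{-1}\int_\Lambda\bar v)$. Rescaling $\rho$ gives the upper bound.

For the lower bound, take $0<V<\int_{\Lambda(T)}v_{\ell'}$ and apply Lemma 2.2 with $\sum V_j=V$. Consider $f=f_0+\sum\theta_jg_j$ with $|\theta_j|\le h_j=A\rho(V_j/V)^{1/2}$, where $A$ is a large constant. If $T=c\rho^{-1/s}$ with $c$ small, the Sobolev condition holds. Also $\|f-f_0\|_\infty\le CA\rho T^{d/2}\to0$, so $f\in\mathcal F$ and $f\ge f_0/2$. By Lemma 2.2 (a), the Fisher information of the sample is at most $Cn\operatorname{diag}(1/V_j)$.

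Give the $\theta_j$ independent prior densities $h_j^{-1}\cos^2(\pi\theta/2h_j)$, whose informations are $\pi^2/h_j^2$. The van Trees inequality [8] bounds the Bayes risk for a linear form $z^T\theta$ from below by $z^T\mathcal I^{-1}z$, where $\mathcal I$ is the mean Fisher information plus the prior information. Summing over an orthonormal basis of $L^2$ gives

$$\mathbb E\|\tilde f-f\|_2^2\ge\sum_j\frac{\|g_j\|_2^2}{Cn/V_j+\pi^2/h_j^2}.$$

Here $\|g_j\|_2\ge c$, since the supports are bounded. If $n\le V/(A\rho)^2$, the sum is at least $cA^2\rho^2$, which exceeds $\rho^2$. □

### 3.2. Continuous positive case

Let $d=1$ and let $f_0$ be the exponential density with mean 1. Take $w_+(y)=e^{-|y|/2}$, $w_-=1_{[1,3]}$, and $u_t=\chi e_{-t}$ with $\chi$ supported in $[3/2,5/2]$. Lemma 3.1 applies to $w_-$ after a translation.

Suppose first that $Z$ is chi-squared with one degree of freedom, as in the first model of [17], and let $g$ be its density. By (2.3), $v_{w_+}(t)\le C(1+|t|)$. For the lower bound, consider $|u_t*g(x)|=|\int\chi(x-z)e_t(z)g(z)\,dz|$ with $|t|\ge1$.

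For $3/2\le x\le4$, splitting at $z=1/|t|$ and integrating by parts bounds it by $C|t|^{-1/2}$, and $w_-*g(x)\ge c$. For $x>4$, one integration by parts bounds it by $C\,w_-*g(x)/|t|$. Thus $I_{w_-}(u_t)\le C/|t|$, and

$$\rho_n\asymp n^{-2s/(4s+3)}.$$

Suppose next that $Z$ is uniform on $[0,1]$, so that (2.3) is useless at the nonzero integers. Let $\psi$ be the mean of $e_z/\phi(z)$ over the complex circle $|z-t|=r$. The mean value property gives $R\psi=e_t$. For one of the radii $r=0.01$ and $r=0.02$, the circle stays at distance at least $0.005$ from the integers. Hence $v_{w_+}(t)\le C(1+|t|)^2$. The matching lower bound is obtained as in Theorem 3.1 (b), and $\rho_n\asymp n^{-2s/(4s+5)}$.

### 3.3. Discrete case

Let the null be uniform on $\{-K,\dots,K\}$, and allow all alternatives on this set at total variation distance at least $\rho$. Without noise, the sample size has order $\sqrt K/\rho^2$ [16]. After division of the variables by $K$, Theorem 2.1 and Remark 3.1 give (3.1) for every integer-valued noise, which may depend on $K$. The integrals run over all of $\mathcal T$, and the lower bound requires $\rho\le c(\log3K)^{-C}$.

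Here zeros do matter. Take a fixed bounded noise whose generating function vanishes on the unit circle at the points $e^{2\pi i\vartheta_k}$, with multiplicities $m_k$, and let $m=\max m_k\ge1$. Lemma 3.1 (a) with $r=1$ gives

$$v_{\ell''}(t)\le C\prod_k\Big(\frac K{1+\operatorname{dist}(t,K\vartheta_k+K\mathbb Z)}\Big)^{2m_k},$$

so $\int_{\mathcal T} v_{\ell''}^2\le CK^{4m}$. Conversely, let $w=1_{J_{\ell'}}$ and let $t$ be within distance 1 of a zero of order $m$. For large $K$, $w*G=1$ on the support of $(\chi e_{-t})*G$, and

$$I_w(\chi e_{-t})=\int_{\mathcal T}|\hat\chi(\tau-t)\phi(\tau)|^2d\tau\le CK^{-2m}.$$

By Lemma 3.1 (b), the sample size has order $K^{2m}/\rho^2$. In particular, adding one fair coin toss raises it from $\sqrt K/\rho^2$ to $K^2/\rho^2$.

## 4. Illustrations

We return to the setting of Section 3.1, with $d=1$.

**First model: Cantor noise.** Let $Z=\sum_{j\ge1}\pm3^{-j}$ with independent signs, so that $\phi(t)=\prod_j\cos(2\pi t3^{-j})$. This function does not tend to zero at infinity. Nevertheless,

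$$\rho_n=\exp\big\{-(s+o(1))\sqrt{\log3\,\log n}\big\}. \tag{4.1}$$

At $t_m=3^m/4$ the first $m$ factors vanish, so $|\phi(t_m+x)|\le(2\pi|x|)^m3^{-m(m+1)/2}$. Lemma 3.1 (c) with $r=m^3$ gives

$$\log v_{\ell'}(t)\ge m^2\log3-O(m\log m)\qquad\text{for }|t-t_m|\le1 .$$

Conversely, let $|t|\le3^m$. Remove from $[t-1,t+1]$ the points within distance $1/(4m+8)$ of a zero of one of the first $m+2$ factors. Each factor has at most two relevant zeros, so half of the interval remains. On this half, the $j$th factor has modulus at least $3^{-j}/(m+2)$ for $j\le m+2$, and the product of the other factors is bounded below. Lemma 3.1 (a) gives $\log v_{\ell''}(t)\le m^2\log3+O(m\log m)$.

Both $\log S_{\ell'}(T)$ and $\log S_{\ell''}(T)$ are therefore equivalent to $(\log T)^2/\log3$, and (4.1) follows from (3.1).

**Second model: a threshold in the support.** Let $k$ be a Schwartz density with $\hat k$ supported in $(-1/2,1/2)$. Let $F_m$ be the 1-periodic Fejér kernel with coefficients $(1-|j|2^{-m})_+$, and let $\eta_m=\exp(-2^m)$. Then $z_m(x)=F_m(x)\eta_mk(\eta_mx)$ is a density, and $\hat z_m(j)=(1-|j|2^{-m})_+$ at the integers. Give $Z$ the density $\sum_{m\ge1}z_m/(m(m+1))$. We show that:

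- if $\ell<1/2$, then $N(\rho)\le C\rho^{-2-1/(2s)}\log^2(1/\rho)$, which is almost the noise-free order;
- if $\ell>1/2$, then $N(\rho)$ grows faster than every power of $1/\rho$.

For the first claim, note that $\phi(j)\ge c/\log(2+|j|)$. Take $\ell''<1/2$ and a smooth $\zeta$, supported in $(-1/2,1/2)$ and equal to 1 on $J_{\ell''}$. The function $\psi=\sum_j\hat\zeta(t-j)e_j/\phi(j)$ satisfies $R\psi=e_t$ on $J_{\ell''}$ and $|\psi|\le C\log(2+|t|)$. Now apply (3.1).

For the second, take $\ell'>1/2$, $w=1_{J_{\ell'}}$ and $\chi$ supported near $-1/2$. Put $u_0=\chi e_{-t}$ and $u=u_0-u_0(\cdot-1)$. Then $|\hat u(t)|\ge1$ when $\operatorname{dist}(t,\mathbb Z)\ge1/4$. If $2^m>|t|/8$, the periodicity of $F_m\le2^m$ gives

$$\|u*z_m\|_1\le\|z_m-z_m(\cdot-1)\|_1\le C2^m\eta_m\le Ce^{-|t|/16}.$$

If $2^m\le|t|/8$, then $\hat z_m$ is supported in $\{|\tau|\le|t|/8\}$. We may therefore multiply $\hat u$ by a smooth cutoff, supported in $\{|\tau|\le|t|/2\}$, without changing $u*z_m$. The product and its derivative are $O(|t|^{-A})$ in $L^2$ for every $A$, so $\|u*z_m\|_1=O(|t|^{-A})$ uniformly in $m$.

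Hence $I_w(u)\le\|u\|_\infty\|u*G\|_1=O(|t|^{-A})$ for every $A$. Lemma 3.1 (b) and (3.1) prove the claim.

This example shows that the cost of a frequency must depend on the support of $Y$. The noise satisfies (3.2), so boundedness cannot be dropped from Theorem 3.1 (c).

## 5. Appendix: Bounds on the cost of a frequency

**A Remez inequality.** We use Lemma 1 of Kovrijkine [12]. Let $F$ be analytic in $\{|z|<5\}$ with $|F(0)|\ge1$, and let $M_F=\max_{|z|\le4}|F|$. Then for every $E\subset[0,1]$ of positive measure,

$$\sup_{[0,1]}|F|\le(C/|E|)^{\log M_F/\log2}\sup_E|F| ,$$

with an absolute constant $C$.

Now let $F$ be entire on $\mathbb C^d$, with $|F(z)|\le Ae^{b|\operatorname{Im}z|}$ and $|F(t)|\ge1$ at a real point $t$. Let $E$ occupy a fraction $\lambda$ of $B(t,r)$. By polar coordinates, $E$ occupies a fraction at least $\lambda/d$ of some radius. Restricting $F$ to the corresponding complex line gives

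$$\sup_E|F|\ge(\lambda/C)^{C(\log A+br)}. \tag{5.1}$$

**Proof of Lemma 3.1 (a).** Let $0<V<v_\ell(t)$, and take $u$ as in (2.9). It is supported in $J_\ell$, with $|\hat u(t)|=1$ and $|\hat u(z)|\le Ce^{C|\operatorname{Im}z|}$. Let $E\subset B(t,r)$ be the set where $|\phi|\ge\eta$. Since $w*G\le1$,

$$1/V\ge I_w(u)\ge\|u*G\|_2^2\ge\eta^2\int_E|\hat u|^2 .$$

Apply (5.1) to the half of $E$ on which $|\hat u|$ is smallest. It follows that $|\hat u|\ge(\lambda/C)^{Cr}$ on the other half. This gives the bound on $V$. □

**Proof of Lemma 3.1 (b).** Let $(\psi,\gamma)$ be admissible in (2.2). Jensen's inequality gives $\|wR\psi\|_2\le\|\psi\|_w$, so $|\gamma|\le C(1+\|\psi\|_w)$. Therefore

$$1\le|\hat u(t)|\le\Big|\int u\,R(\psi+\gamma)\Big|+\delta\|u\|_2\le CI_w(u)^{1/2}(1+\|\psi\|_w)+\tfrac12 .$$

Take the infimum over $\psi$. □

**Proof of Lemma 3.1 (c).** By compactness, $G(B(z,\ell/2))\ge c$ for all $z$ in the support of $G$. If $u$ is supported in $J_{\ell/2}$, then $w*G\ge c$ on the support of $u*G$. Plancherel's formula gives the first assertion.

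Let $\pi_m$ be the law of the mean of $m$ independent uniform vectors on $J_{\ell/4}$, and let $\pi_0$ be the point mass at $0$. For $|\tau|\ge r$ and $m=\lfloor cr\rfloor$ with $c$ small,

$$|\hat\pi_m(\tau)|\le(Cm/|\tau|)^m\le e^{-m}.$$

Take $\chi$ supported in $J_{\ell/4}$ and $u=(\chi*\pi_m)e_{-t}$. Then $\hat u(t)=1$, $\|u\|_2\le\|\chi\|_2$ and $\int|\hat u\phi|^2\le\|\chi\|_2^2(\Phi^2+e^{-2m})$. Part (b) gives the lower bound.

Finally, suppose that $|\phi(\tau)|\ge e^{-r}$ for some $\tau\in B(t,r)$. Since $Z$ is bounded, (5.1) applies to $e^r\phi$ at $\tau$. It shows that $|\phi|\ge e^{-Cr}$ on half of $B(\tau,r)$, hence on a fraction $2^{-d-1}$ of $B(t,2r)$. Part (a) gives the upper bound. □
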